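# A short proof of the rank criterion for the fault diagnosis kernel equations of linear heterodirectional hyperbolic ODE-PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the kernel equations arising in the algebraic fault diagnosis of linear heterodirectional hyperbolic ODE-PDE systems. Fischer and Deutscher showed that these equations have a piecewise continuous solution if a rank condition holds and the detection time exceeds a bound given by the transport velocities. Their proof relies on backstepping, operational calculus and a controllability Gramian. A shorter proof is given, which constructs the solution without these tools. The PDE is integrated in the spatial direction by one Neumann series, and a free motion selected by the rank condition is multiplied by a cutoff function. Under the same hypotheses, this yields a continuously differentiable solution. The rank condition is also shown to be necessary for a solution of this regularity and to be independent of the backstepping transformation used to define it. A $2\times2$ system illustrates the construction.

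*Key words:* distributed-parameter systems, hyperbolic systems, fault diagnosis, motion planning.

## 1 Introduction

### 1.1 Background and motivation

Open channels, transmission lines and strings with boundary dynamics are modelled by counter-propagating transport PDEs coupled with an ODE (see, e.g., [1]). For such systems, Fischer and Deutscher [4] extended their algebraic fault diagnosis method [3]. It recovers faults generated by a known signal model from integrals of the input and output over a moving window of length $T$. The weights in these integrals solve the *fault diagnosis kernel equations*, which form a finite-time transition problem for an adjoint ODE-PDE system. A general account of the link between such weights and null controllability can be found in [5].

The main theorem of [4], Theorem 3 there, states that the kernel equations are solvable if $T$ exceeds a bound $T_0$ and a matrix $W_0$ satisfies a rank condition. Its proof has three stages.

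1. The in-domain couplings are removed by a backstepping transformation and its inverse. This requires a piecewise $C^1$-solution of a matrix-valued hyperbolic boundary value problem. Its existence is taken from [7], and the extension to the integral term in the plant is asserted without details.
2. The system variables are parametrized by a formal Laplace transform, for whose justification the reader is referred to the literature.
3. The parametrizing variable is planned on three subintervals, using an auxiliary state space system, its controllability and its Gramian.

No other proof of this theorem is known to the author. Recent parametrizations of hyperbolic systems with in-domain coupling also start from auxiliary kernel PDEs, namely for a backstepping kernel in [12] and, in the $2\times2$ case, for a convolution kernel in [10].

### 1.2 Contribution

In this paper, the main theorem of [4] is proved in the original coordinates and without quoting an existence result for PDEs. One elementary lemma replaces the backstepping kernel and the Laplace transform. The third stage becomes the formula $\varphi=\chi\varphi_\xi$, where $\chi$ is a cutoff function and $\varphi_\xi$ solves a homogeneous linear ODE. The whole argument is contained in Sections 4.2–4.4.

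The hypotheses remain $T>T_0$ and the rank condition, while the solution obtained is $C^1$ rather than piecewise continuous. The proof also gives an expression for $W_0$ in which no backstepping kernel appears. With this expression and $T_0$ as in (3) below, the theorem extends to continuous coefficients and to nonvanishing velocities that coincide or cross.

The individual ideas are not new. Successive approximation along characteristics is classical [2, Ch. V]. Exchanging the roles of time and space and reading off the input as a boundary value is the method of Li and Rao [8], which is reviewed for PDEs without an attached ODE in [6, Sec. 2]. It also underlies flatness-based motion planning [13]. Cutoff functions in time were used for boundary control by Littman [9], and cutting off a parametrizing variable is the usual proof of controllability in the behavioural approach (see, e.g., [11]). The parametrization by the adjugate and the determinant, as well as the rank condition, are due to [4]. The contribution is to show that these ingredients alone prove the theorem.

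### 1.3 Organization

Section 2 introduces the system class, and Section 3 recalls the kernel equations and their purpose. The new proof is given in Section 4, followed by an example in Section 5. All equation and theorem numbers of [4] refer to its arXiv version.

## 2 Problem formulation

The faulty system of [4] reads

$$
\begin{aligned}
x'(z,t)&=\Gamma(z)\dot x(z,t)+A(z)x(z,t)+A_0(z)x^-(0,t)\\
&\quad+\int_0^zD(z,\zeta)x(\zeta,t)\,d\zeta+H_1(z)w(t)+r_1(z,t)
\end{aligned}\tag{1a}
$$

$$x^+(0,t)=Q_0x^-(0,t)+H_2w(t)+r_2(t)\tag{1b}$$

$$x^-(1,t)=Q_1x^+(1,t)+r_3(t)\tag{1c}$$

$$\dot w(t)=Fw(t)+L_2x^-(0,t)+r_4(t)\tag{1d}$$

$$y(t)=x^-(0,t)+E_5f(t)+G_5d(t)\tag{1e}$$

for $z\in(0,1)$ and $t>0$, where $r_k=B_ku+E_kf+G_kd$. A prime denotes the spatial derivative and a dot the time derivative. The states are $w\in\mathbb R^{n_w}$ and $x=\operatorname{col}(x^-,x^+)\in\mathbb R^{n_x}$ with $x^\pm\in\mathbb R^{n_\pm}$. The input $u$ and the output $y$ are known, whereas the fault $f\in\mathbb R^{n_f}$ and the disturbance $d$ are not. They have the form

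$$\dot v=Sv,\qquad f=R_fv,\qquad d=\tilde GR_dv+\bar G\bar d,\qquad|\bar d_l(t)|\le\delta_l.\tag{2}$$

The state $v\in\mathbb R^{n_v}$ of the signal model is reset at unknown instants $0=t_0<t_1<\cdots$.

The following assumptions hold throughout.

- The matrices $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_{n_x})$, $A$, $A_0$ and $D$ are continuous on $[0,1]$ or $[0,1]^2$.
- On $[0,1]$ one has $\gamma_j>0$ for $j\le n_-$ and $\gamma_j<0$ for $j>n_-$, where $n_\pm\ge1$.
- The matrices $H_1$, $B_1$, $E_1$ and $G_1$ are square integrable in $z$. All other matrices are constant.

Define

$$\tau^+=\int_0^1\max_j\gamma_j(z)\,dz,\qquad\tau^-=-\int_0^1\min_j\gamma_j(z)\,dz,\qquad T_0=\tau^++\tau^-.\tag{3}$$

In [4], the matrices $\Gamma$, $A$, $A_0$ and $D$ are $C^1$, the diagonal of $A$ vanishes, and the velocities $1/\gamma_j$ decrease strictly with $j$. Then $\max_j\gamma_j=\gamma_{n_-}$ and $\min_j\gamma_j=\gamma_{n_-+1}$, so that $\tau^\pm$ and $T_0$ are exactly the times used there.

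The task is to compute or estimate each component $f_i(t)$ from the values of $u$ and $y$ on $[t-T,t]$.

## 3 Fault diagnosis equation

### 3.1 Kernel equations

Fix $i\in\{1,\dots,n_f\}$. Let $\bar\Gamma(z)=\Gamma(1-z)$, define $\bar\gamma_j$, $\bar A$, $\bar A_0$ and $\bar H_1$ in the same way, and let $\bar D(\zeta,z)=D(1-\zeta,1-z)$. The kernel equations [4, (31)] for $m(z,\tau)\in\mathbb R^{n_x}$, $n(\tau)\in\mathbb R^{n_-}$, $p(\tau)\in\mathbb R^{n_w}$ and $q(\tau)\in\mathbb R^{n_v}$ are

$$m'=\bar\Gamma\dot m+\mathcal Am\tag{4a}$$

$$m^+(0,\tau)=-Q_1^\top m^-(0,\tau)\tag{4b}$$

$$n=m^-(1,\tau)+Q_0^\top m^+(1,\tau)+\int_0^1\bar A_0^\top m\,dz+L_2^\top p\tag{4c}$$

$$\dot p=F^\top p+H_2^\top m^+(1,\tau)+\int_0^1\bar H_1^\top m\,dz\tag{4d}$$

$$\dot q=S^\top q+R_f^\top m_E+R_d^\top\tilde G^\top m_G.\tag{4e}$$

Therein,

$$(\mathcal Am)(z,\tau)=\bar A^\top(z)m(z,\tau)+\int_0^z\bar D^\top(\zeta,z)m(\zeta,\tau)\,d\zeta\tag{5}$$

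and, for $X\in\{B,E,G\}$ with $B_5=0$,

$$m_X=\int_0^1X_1^\top(1-z)m(z,\tau)\,dz+X_2^\top m^+(1,\tau)-X_3^\top m^-(0,\tau)+X_4^\top p-X_5^\top n.\tag{6}$$

With $\eta=\operatorname{col}(p,q)\in\mathbb R^{n_\eta}$ and the $i$th unit vector $e_i$, the initial and end conditions are

$$m(\cdot,0)=m(\cdot,T)=0,\qquad\eta(0)=\eta_i^0:=\operatorname{col}(0,R_f^\top e_i),\qquad\eta(T)=0.\tag{7}$$

A solution is called *classical* if $m$ is $C^1$ on $[0,1]\times[0,T]$ and $n$, $\eta$ are $C^1$ on $[0,T]$.

### 3.2 Fault identification and detection

Write $\langle a,b\rangle=\int_0^Ta^\top(\tau)b(t-\tau)\,d\tau$. If $v$ is not reset in $(t-T,t]$, then the integration by parts in Appendix A gives

$$f_i(t)=\tilde f_i(t)+\langle\bar G^\top m_G,\bar d\rangle,\qquad\tilde f_i(t)=\langle n,y\rangle+\langle m_B,u\rangle.\tag{8}$$

Bounding the unknown term by means of (2) yields the following version of [4, Thms. 1 and 2].

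**Theorem 1 (Fault identification and detection).** *Let $(m,n,\eta)$ be a classical solution of (4), (7), and let $t_j+T\le t<t_{j+1}$. Then*

$$|f_i(t)-\tilde f_i(t)|\le f_{B,i}:=\sum_l\delta_l\int_0^T\big|e_l^\top\bar G^\top m_G(\tau)\big|\,d\tau.$$

*Hence $|\tilde f_i(t)|>f_{B,i}$ implies $f_i(t)\ne0$. If $\bar d\equiv0$, then $f_i(t)=\tilde f_i(t)$.*

The remaining question is whether (4), (7) has a solution.

## 4 Solution of the fault diagnosis kernel equations

Since $n$ is free, (4c) may serve as its definition. Inserting it in (4e) turns (4d), (4e) into

$$\dot\eta=\tilde F\eta+\mathcal Bm\tag{9}$$

with the matrix

$$\tilde F=\begin{bmatrix}F^\top&0\\R_f^\top(E_4-L_2E_5)^\top+R_d^\top\tilde G^\top(G_4-L_2G_5)^\top&S^\top\end{bmatrix}$$

of [4, (39a)]. The operator $\mathcal B$ collects all terms containing $m$. It has the form

$$(\mathcal Bm)(\tau)=C_0m(0,\tau)+C_1m(1,\tau)+\int_0^1C(z)m(z,\tau)\,dz$$

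with constant $C_0$, $C_1$ and square integrable $C$. Thus, it suffices to solve the cascade (4a), (4b), (9) subject to (7).

### 4.1 The rank condition

This subsection only recalls the hypothesis of [4]. Let

$$\mu(s)=\det(sI-\tilde F),\qquad\operatorname{adj}(sI-\tilde F)=\sum_{k=0}^{n_\eta-1}\tilde F_ks^k.\tag{10}$$

For $\xi\in\mathbb R^{n_\eta n_-}$, the *free motion* $\varphi_\xi:\mathbb R\to\mathbb R^{n_-}$ is the solution of

$$\mu(d_\tau)\varphi_\xi=0,\qquad\operatorname{col}\big(\varphi_\xi,\dot\varphi_\xi,\dots,\varphi_\xi^{(n_\eta-1)}\big)(-\tau^-)=\xi,$$

where $d_\tau=d/d\tau$. Furthermore, let $V=\operatorname{col}(I,-Q_1^\top)$ and $\theta_j(z,\zeta)=\int_\zeta^z\bar\gamma_j(s)\,ds$.

A *backstepping transformation* is an invertible Volterra transformation

$$(\mathcal Tm)(z,\tau)=m(z,\tau)-\int_0^zK(z,\zeta)m(\zeta,\tau)\,d\zeta$$

that maps the solutions of (4a), (4b) to solutions of a target system

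$$\tilde m'=\bar\Gamma\dot{\tilde m}+\tilde A_0(z)\tilde m^-(0,\tau),\qquad\tilde m(0,\tau)=V\tilde m^-(0,\tau).\tag{11}$$

By integration along the characteristics, a solution of (11) with $\tilde m^-(0,\cdot)=h$ equals $\Psi h$, where

$$(\Psi h)_j(z,\tau)=e_j^\top Vh\big(\tau+\theta_j(z,0)\big)+\int_0^ze_j^\top\tilde A_0(\zeta)h\big(\tau+\theta_j(z,\zeta)\big)\,d\zeta.$$

In the new coordinates, (9) reads $\dot\eta=\tilde F\eta+\mathcal B\mathcal T^{-1}\tilde m$, which is [4, (34d)]. The matrix $W_0$ of [4, Sec. 4.4.2] is defined by

$$W_0\xi=\sum_{k=0}^{n_\eta-1}\tilde F_k\big(\mathcal B\mathcal T^{-1}\Psi\varphi_\xi^{(k)}\big)(0).\tag{12}$$

The statement to be proved, [4, Thm. 3], is that (4), (7) has a piecewise continuous solution if $T>T_0$ and

$$\operatorname{rank}W_0=\operatorname{rank}\begin{bmatrix}W_0&\eta_i^0\end{bmatrix}.\tag{13}$$

Here $\mathcal T$ and $\mathcal B\mathcal T^{-1}$ are specified by their defining properties, because the expanded formulas in [4] contain misprints. For instance, comparison with (31d) there shows that $\bar B_2$ and $\bar B_3$ are interchanged in (39b)–(39d). The transformation appears in this paper only because (13) is phrased in terms of it. Its existence is not used to construct the solution.

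### 4.2 Parametrization of the PDE subsystem

Let $m$ be a $C^1$-solution of (4a), (4b) on $[0,1]\times\mathbb R$, and let $h=m^-(0,\cdot)$. Integrating the $j$th row of (4a) along $\zeta\mapsto(\zeta,\tau+\theta_j(z,\zeta))$ gives

$$m=g+\mathcal Km,\tag{14}$$

where

$$g_j(z,\tau)=e_j^\top Vh\big(\tau+\theta_j(z,0)\big),\qquad(\mathcal Km)_j(z,\tau)=\int_0^z(\mathcal Am)_j\big(\zeta,\tau+\theta_j(z,\zeta)\big)\,d\zeta.$$

This is a Volterra equation in $z$, so $h$ can be prescribed freely.

**Lemma 2 (Spatial Cauchy problem).** *For every continuous $h:\mathbb R\to\mathbb R^{n_-}$, equation (14) has a unique continuous solution $m=\Pi h$ on $[0,1]\times\mathbb R$. The map $\Pi$ is linear and has the following properties.*

*(i) For each $\sigma\in\mathbb R$, the profile $(\Pi h)(\cdot,\sigma)$ depends only on the restriction of $h$ to $[\sigma-\tau^-,\sigma+\tau^+]$.*

*(ii) If $h\in C^1$, then $\partial_\tau\Pi h=\Pi\dot h$, and $\Pi h$ is the only $C^1$-solution of (4a), (4b) on $[0,1]\times\mathbb R$ with $m^-(0,\cdot)=h$.*

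**Proof.** Consider the curved triangle

$$\Delta_\sigma=\Big\{(z,\tau):\ 0\le z\le1,\ \int_z^1\min_j\bar\gamma_j(s)\,ds\le\tau-\sigma\le\int_z^1\max_j\bar\gamma_j(s)\,ds\Big\}.$$

It contains $[0,1]\times\{\sigma\}$, its sections widen as $z$ decreases, and its section at $z=0$ is $[\sigma-\tau^-,\sigma+\tau^+]$. If $(z,\tau)\in\Delta_\sigma$ and $0\le\zeta'\le\zeta\le z$, then $(\zeta',\tau+\theta_j(z,\zeta))\in\Delta_\sigma$, since $\bar\gamma_j$ lies between the minimum and the maximum. Hence, for continuous $\psi$, the values of $\mathcal K\psi$ on $\Delta_\sigma$ involve only the values of $\psi$ on $\Delta_\sigma$.

Let $|\cdot|$ denote the maximum norm and the induced matrix norm, and set $c=\max|A^\top|+\max|D^\top|$. Induction on $k$ gives

$$|(\mathcal K^k\psi)(z,\tau)|\le\frac{(cz)^k}{k!}\max_{\Delta_\sigma}|\psi|,\qquad(z,\tau)\in\Delta_\sigma.\tag{15}$$

Therefore, the series

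$$\Pi h=\sum_{k=0}^\infty\mathcal K^kg\tag{16}$$

converges uniformly on compact sets and solves (14). The difference $\psi$ of two continuous solutions satisfies $\psi=\mathcal K^k\psi$ for all $k$, so it vanishes by (15). On $\Delta_\sigma$, the function $g$, and with it every term of (16), involves $h$ only on $[\sigma-\tau^-,\sigma+\tau^+]$. This proves (i).

Now let $h\in C^1$. As $\mathcal K$ commutes with $\partial_\tau$, termwise differentiation of (16) produces the locally uniformly convergent series for $\Pi\dot h$. Thus $m=\Pi h$ has the continuous derivative $\dot m=\Pi\dot h$. Since $\partial_z\theta_j(z,\zeta)=\bar\gamma_j(z)$, the Leibniz rule yields

$$g'=\bar\Gamma\dot g,\qquad(\mathcal Km)'=\bar\Gamma\,\partial_\tau\mathcal Km+\mathcal Am.$$

Adding these equations shows that $m$ is $C^1$ and satisfies (4a). Moreover, $m(0,\cdot)=Vh$, which gives (4b) and $m^-(0,\cdot)=h$. Any other such solution satisfies (14) and therefore equals $m$. ∎

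### 4.3 Parametrization of the cascade system

For $\varphi\in C^{n_\eta+1}(\mathbb R;\mathbb R^{n_-})$, define

$$m_\varphi=\Pi\big(\mu(d_\tau)\varphi\big),\qquad\eta_\varphi=\sum_{k=0}^{n_\eta-1}\tilde F_k\,\mathcal B\Pi\varphi^{(k)}.\tag{17}$$

By Lemma 2(ii), $m_\varphi$ solves (4a), (4b), and $\mathcal B\Pi$ commutes with $d_\tau$. Hence $\eta_\varphi=\operatorname{adj}(d_\tau I-\tilde F)\,\mathcal B\Pi\varphi$. The identity $(sI-\tilde F)\operatorname{adj}(sI-\tilde F)=\mu(s)I$ then gives

$$\dot\eta_\varphi-\tilde F\eta_\varphi=\mu(d_\tau)\,\mathcal B\Pi\varphi=\mathcal Bm_\varphi.$$

Consequently, $(m_\varphi,\eta_\varphi)$ solves the cascade (4a), (4b), (9) for every such $\varphi$.

For a free motion one has $m_{\varphi_\xi}=0$. The corresponding initial value of $\eta$ is linear in $\xi$ and defines a matrix $W$ by

$$W\xi=\eta_{\varphi_\xi}(0).\tag{18}$$

This is the matrix of the rank condition. Indeed, a backstepping transformation does not change values at $z=0$. For smooth $h$, the function $\mathcal T\Pi h$ is therefore a solution of (11) with $\tilde m^-(0,\cdot)=h$, so that $\mathcal T\Pi h=\Psi h$. Substituting $\mathcal T^{-1}\Psi=\Pi$ in (12) gives

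$$W_0=W.\tag{19}$$

### 4.4 Reference trajectory planning

By the rank condition, there is a $\xi$ with $W\xi=\eta_i^0$. The inequality $T>T_0$ means $\tau^+<T-\tau^-$. Hence there is a $\chi\in C^\infty(\mathbb R)$ with $\chi(\tau)=1$ for $\tau\le\tau^+$ and $\chi(\tau)=0$ for $\tau\ge T-\tau^-$. Choose

$$\varphi=\chi\,\varphi_\xi.\tag{20}$$

On $[-\tau^-,\tau^+]$, the functions $\varphi$ and $\varphi_\xi$ agree together with all their derivatives. Lemma 2(i) with $\sigma=0$ gives

$$m_\varphi(\cdot,0)=m_{\varphi_\xi}(\cdot,0)=0,\qquad\eta_\varphi(0)=\eta_{\varphi_\xi}(0)=\eta_i^0.$$

On $[T-\tau^-,T+\tau^+]$, the function $\varphi$ vanishes together with all its derivatives. Lemma 2(i) with $\sigma=T$ gives

$$m_\varphi(\cdot,T)=0,\qquad\eta_\varphi(T)=0.$$

Thus (7) holds. Since $\varphi$ is smooth, Lemma 2(ii) shows that $m_\varphi$, $\eta_\varphi$ and the function $n$ defined by (4c) have continuous $\tau$-derivatives of every order. This completes the proof of the main result.

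**Theorem 3 (Solution of the kernel equations).** *Under the assumptions of Section 2, let $T>T_0$ and $\operatorname{rank}W=\operatorname{rank}[W\ \ \eta_i^0]$. Then (17), (20) and (4c) define a classical solution of the kernel equations (4), (7), which is infinitely differentiable in $\tau$. Moreover, $W=W_0$ for every backstepping transformation. In particular, $T>T_0$ and (13) imply solvability, as asserted in [4, Thm. 3].*

Theorem 1 applies to this solution, and each fault $f_i$ needs only its own rank condition.

### 4.5 Necessity and evaluation of the rank condition

The two observations in this subsection are not needed for Theorem 3.

Suppose that (4), (7) has a classical solution for some $T>0$. Extend $m$ by zero to all $\tau\in\mathbb R$. Extend $\eta$ by $\mathrm e^{\tilde F\tau}\eta_i^0$ for $\tau<0$ and by zero for $\tau>T$. By (4a) and (7), $\dot m=0$ at $\tau\in\{0,T\}$, so the extension is a $C^1$-solution of the cascade.

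Let $\varphi$ be the solution of $\mu(d_\tau)\varphi=m^-(0,\cdot)$ that vanishes for $\tau\ge T$. Then $m=m_\varphi$ by Lemma 2(ii). Also $\eta=\eta_\varphi$, because both solve (9) and vanish for $\tau\ge T+\tau^-$. On $(-\infty,0]$, the function $\varphi$ coincides with a free motion $\varphi_\xi$. For $\tau\le-\tau^+$, Lemma 2(i) therefore yields

$$\mathrm e^{\tilde F\tau}\eta_i^0=\eta_\varphi(\tau)=\eta_{\varphi_\xi}(\tau)=\mathrm e^{\tilde F\tau}W\xi,$$

where the last step uses (9) with $m_{\varphi_\xi}=0$. Hence $\eta_i^0=W\xi$, which proves the following converse.

**Proposition 4 (Necessity of the rank condition).** *Under the assumptions of Section 2, if (4), (7) has a classical solution for some $T>0$, then $\operatorname{rank}W=\operatorname{rank}[W\ \ \eta_i^0]$.*

No PDE has to be solved to evaluate $W$. Write $\varphi_\xi(\tau)=U\mathrm e^{A_\varphi(\tau+\tau^-)}\xi$, where $A_\varphi$ is the block companion matrix of $\mu(s)I_{n_-}$ and $U=[I\ \ 0\ \cdots\ 0]$. Let $Y(z)$ solve the linear Volterra integro-differential equation

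$$Y'=\bar\Gamma YA_\varphi+\mathcal AY,\qquad Y(0)=VU,$$

which is an ODE if $D=0$. The uniqueness in Lemma 2(ii) gives $\Pi\varphi_\xi=Y(z)\mathrm e^{A_\varphi(\tau+\tau^-)}\xi$, and thus

$$W=\sum_{k=0}^{n_\eta-1}\tilde F_k\,(\mathcal BY)\,A_\varphi^k\,\mathrm e^{A_\varphi\tau^-}.$$

## 5 Example

Consider (1) with $n_-=n_+=1$, without ODE subsystem and disturbance, and with

$$\Gamma=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad A=\begin{bmatrix}0&a\\a&0\end{bmatrix},\qquad B_3=1.$$

A constant sensor fault is described by $E_5=1$, $S=0$ and $R_f=1$. The scalars $a$, $Q_0$ and $Q_1$ are arbitrary, and all other parameters vanish. Then $T_0=2$, $\tilde F=0$, $\eta_1^0=1$ and $\mathcal Bm=-m^-(1,\cdot)-Q_0m^+(1,\cdot)$. The free motions are constants and $\Pi1=\mathrm e^{Az}V$, so that

$$W=(Q_0Q_1-1)\cosh a+(Q_1-Q_0)\sinh a.$$

For $T>2$, a classical solution of the kernel equations exists if and only if $W\ne0$.

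Let $a=0$ and $W=Q_0Q_1-1\ne0$. Then $\Pi h=\operatorname{col}(h(\tau+z),-Q_1h(\tau-z))$, and (20) gives $h=\dot\chi/W$. Equation (8) becomes

$$f(t)=\frac1W\int_1^{T-1}\dot\chi(\tau)\big(y(t-\tau+1)-Q_0Q_1\,y(t-\tau-1)-u(t-\tau)\big)\,d\tau.$$

This can be checked directly: by (1), the term in parentheses equals $-Wf$, and $\dot\chi$ has integral $-1$.

If in addition $Q_1\ne0$, the bound on $T$ is sharp. Following the characteristics, $m(\cdot,0)=0$ forces $m^-(0,\tau)=0$ for $\tau\le1$, and $m(\cdot,T)=0$ forces the same for $\tau\ge T-1$. For $T\le2$ this leaves only $m=0$. Then $\eta$ is constant, which contradicts (7).

## 6 Concluding remarks

The rank condition says that $\eta_i^0$ is the initial value of $\eta$ along a free motion, during which the PDE state is at rest. The condition $T>T_0$ provides the time needed to switch this motion off. Every cutoff function as in Section 4.4 gives a solution, but the threshold $f_{B,i}$ depends on the choice. Minimizing it over $\chi$ and $\xi$ has not been attempted here.

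## Appendix A. Derivation of the fault diagnosis equation (8)

The calculation follows [4] and is included for completeness. The signals $u$ and $\bar d$ are assumed to be locally square integrable, and solutions of (1) are understood in the usual weak sense. That is, $x$ and its boundary values are locally square integrable, $w$ is absolutely continuous, and (1a) holds after integration by parts against $C^1$-functions that vanish at both ends of the time interval.

Test (1a) at time $t-\tau$ with $m(1-z,\tau)$ over $[0,1]\times[0,T]$. By (7), there are no contributions from $\tau=0$ and $\tau=T$. After changing the order of integration in the term with $D$, the interior terms containing $x(z,t-\tau)$ cancel by (4a). With time arguments omitted, there remains

$$0=\langle m(1),x(0)\rangle-\langle m(0),x(1)\rangle+\int_0^1\big\langle m(1-z),\,A_0(z)x^-(0)+H_1(z)w+r_1(z)\big\rangle\,dz.$$

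Inserting (1b), (1c) and (4b)–(4d) leads to

$$
\begin{aligned}
0&=\langle n-L_2^\top p,x^-(0)\rangle+\langle\dot p-F^\top p,w\rangle\\
&\quad+\int_0^1\langle m(1-z),r_1(z)\rangle\,dz+\langle m^+(1),r_2\rangle-\langle m^-(0),r_3\rangle.
\end{aligned}
$$

Since $p(0)=p(T)=0$, equation (1d) gives $\langle\dot p-F^\top p,w\rangle=\langle p,L_2x^-(0)+r_4\rangle$. With (1e) and (6), it follows that

$$0=\langle n,y\rangle+\langle m_B,u\rangle+\langle m_E,f\rangle+\langle m_G,d\rangle.$$

Finally, $\dot v=Sv$ holds on the whole window, so that (2), (4e) and (7) yield

$$\langle m_E,f\rangle+\langle m_G,\tilde GR_dv\rangle=\langle\dot q-S^\top q,v\rangle=\big[q^\top(\tau)v(t-\tau)\big]_{\tau=0}^{\tau=T}=-f_i(t).$$

The last two equations give (8).
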